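# A Short Proof that Ensembles of Priors Yield a Partial Qualitative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Snow showed that ignorance which gives way to evidence can be represented by an ensemble of sets of priors, although no single set suffices when there are three or more alternatives. His concluding theorem is that the resulting ordering is a partial qualitative probability. This paper proves that theorem directly from the definition of the ensemble, with no decision procedure or auxiliary lemma. Above one suitably chosen likelihood threshold, the orderings in question become set inclusions, and transitivity follows. Short proofs of Snow's representation and impossibility results are included.

## 1. INTRODUCTION

A set of probability distributions orders two sentences when all of its members agree about them. An ordering obtained in this way is automatically transitive, since the same distributions vouch for every comparison.

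Snow (1994a) found that no single set of priors meets his assumptions about initial ignorance. He proposed keeping one set for each alternative, and accepting a comparison as soon as any one set is unanimous about it. This *ensemble* meets the assumptions, but transitivity is no longer automatic, because two comparisons may be supported by different sets. His theorem that the ensemble gives a partial qualitative probability turns on this point. He proves it by developing a five-rule decision procedure, deriving from it a lemma for joining two comparisons, and then splitting three sentences into six cells to which the lemma and a cancellation law are applied.

Related orderings have been studied elsewhere. A companion paper (Snow, 1994b; only its abstract was consulted) derives an ordering from assumptions about ignorance, without priors. The possibilistic likelihood, or discrimax, relation compares the best atoms peculiar to each of two sentences, without demanding a minimum contrast (see Dubois and Fargier, 2004). Dubois, Fargier and Prade (1997) prove its strict part transitive, in the wider setting of acts, by a division into cells and a system of inequalities between maxima. On the atoms of positive likelihood, Snow's ordering can also be recognized as an instance of the multiset ordering (Dershowitz and Manna, 1979; Huet and Oppen, 1980). That route needs both the decision procedure and the transitivity theorem for multisets.

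The proof in Section 8 needs only the definition of the ensemble. It borrows Snow's two-point priors, and his device of choosing an atom of greatest likelihood. Its new step is to let that atom fix one threshold for all three sentences, above which they are simply nested. This replaces the joining lemma, the cells and the cancellation.

Sections 4 to 6 recover Snow's other results, and the main proof does not depend on them. Theorems 1, 2 and 4 carry his numbers, and Theorem 3 is the unnumbered result of his Section 7.

## 2. NOTATION AND SNOW'S ASSUMPTIONS

Let $\Omega$ be a finite set of two or more exclusive and exhaustive *atoms*. A sentence is identified with the set of atoms at which it is true, and an atom with its singleton.

Evidence $e$ is described by its likelihoods $\ell(t)=p(e\mid t)$, which may be any numbers in $[0,1]$, not all zero. The absence of evidence, *nil*, is treated as the case $\ell\equiv 1$. Put

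$$L(A)=\max_{t\in A}\ell(t),\qquad L(\emptyset)=0.$$

Following Snow, $S >e> T$ means that, given $e$, the believer holds $S$ to be at least as credible as $T$. In this notation his assumptions are as follows.

**A1.** If $S >nil> T$, then $T\subseteq S$.

**A2.** The givens of a problem include no value of a conditional probability, and no comparison between such values, which would restrict the prior.

**A3.** If $T\subseteq S$, then $S >e> T$.

**A4.** Suppose $S >e> T$ and $S\cap T=\emptyset$. If $S'\cap T=\emptyset$ and $p(e\mid S')\ge p(e\mid S)$, then $S' >e> T$. If $S\cap T'=\emptyset$ and $p(e\mid T)\ge p(e\mid T')$, then $S >e> T'$.

**A5.** For distinct atoms and non-nil evidence, $s >e> t$ requires $\ell(s)\ge\ell(t)$, strictly if $\ell(s)>0$. When $\ell(s)>0$, the ordering can occur with $\ell(t)>0$.

**A6.** Suppose $U$ is disjoint from $S$ and $T$, and $U'\subseteq U$. Then $S\cup U' >e> T\cup U$ implies $S >e> T$, and $S >e> T$ implies $S\cup U >e> T\cup U'$.

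A2 limits the problems considered, and affects the ordering only through A4. A premise $p(e\mid A)\ge p(e\mid B)$ is available there only when it holds whatever the prior. The supremum of $p(e\mid A)$ over strictly positive priors is $L(A)$, so such a premise entails $L(A)\ge L(B)$.

## 3. THE ENSEMBLE OF SETS

Fix $\pi$ with $0<\pi<1/2$. The ensemble has one set of priors for each atom $s$:

$$K_s=\{p : p(s)\ge\pi\}.$$

It asserts $S >e> T$ when, in at least one of these sets, every posterior has $p(S\mid e)\ge p(T\mid e)$.

To clear the denominator in Bayes' formula, define the *margin*

$$M_p(S,T)=\sum_{t\in S\setminus T}p(t)\ell(t)-\sum_{t\in T\setminus S}p(t)\ell(t).$$

When $p(e)>0$, this equals $p(e)\,[\,p(S\mid e)-p(T\mid e)\,]$. A prior with $p(e)=0$ has no posterior and so raises no objection, and its margin is zero. The definition therefore reads

$$S >e> T \iff \text{for some } s,\quad M_p(S,T)\ge 0 \text{ for all } p\in K_s. \qquad [1]$$

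We write $\delta_s$ for the distribution concentrated on $s$. The prior $\pi\delta_s+(1-\pi)\delta_t$ belongs to $K_s$ for every $t$, including $t=s$.

## 4. ONE INEQUALITY DECIDES ALL ORDERINGS

Snow's five rules amount to a single test.

**Theorem 1.** In the ensemble, $S >e> T$ if and only if

$$(1-\pi)\,L(T\setminus S)\le\pi\,L(S\setminus T). \qquad [2]$$

**Proof.** If $L(T\setminus S)=0$, no margin is negative and both statements hold. Otherwise let $t\in T\setminus S$ attain $L(T\setminus S)$.

If [2] fails, each $K_s$ contains the prior $\pi\delta_s+(1-\pi)\delta_t$, whose margin is at most $\pi L(S\setminus T)-(1-\pi)\ell(t)<0$.

If [2] holds, $S\setminus T$ is non-empty. Let $s\in S\setminus T$ attain $L(S\setminus T)$. A prior in $K_s$ puts at least $\pi$ on $s$ and at most $1-\pi$ on $T\setminus S$, so its margin is at least $\pi\ell(s)-(1-\pi)\ell(t)\ge0$. //

## 5. THE ENSEMBLE SATISFIES THE ASSUMPTIONS

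**Theorem 2.** The ensemble is a model of A1–A6.

**Proof.** (A1) With nil evidence and $T\setminus S$ non-empty, [2] would give $1-\pi\le\pi$.

(A2) The only givens used are the likelihoods of atoms, which do not restrict the prior.

(A3) If $T\subseteq S$, the left side of [2] is zero.

(A4) For disjoint sentences, [2] reads $(1-\pi)L(T)\le\pi L(S)$. By Section 2, the premises give $L(S')\ge L(S)$ or $L(T')\le L(T)$, and either substitution preserves the inequality.

(A5) For distinct atoms, [2] reads $\ell(t)\le\frac{\pi}{1-\pi}\ell(s)$, and the factor lies strictly between 0 and 1.

(A6) Every prior has $M_p(S\cup U',T\cup U)\le M_p(S,T)\le M_p(S\cup U,T\cup U')$. Apply [1]. //

## 6. NO SINGLE SET SATISFIES THE ASSUMPTIONS

A non-empty set $P$ of priors asserts $S >e> T$ when $M_p(S,T)\ge0$ for all $p\in P$. The following argument is Snow's, with a supremum in place of his most favorable prior, so that $P$ need not be closed.

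**Theorem 3.** With three or more atoms, no such set satisfies A4 and A5 for all evidence.

**Proof.** Suppose $P$ does. For any distinct atoms $a,b$, A5 supplies evidence with $\ell(a),\ell(b)>0$ and $p(a)\ell(a)\ge p(b)\ell(b)$ throughout $P$. Hence every prior in $P$ is strictly positive, and each ratio $p(a)/p(b)$ is bounded above and bounded away from zero on $P$.

Take distinct atoms $s,t,u$, and define the finite positive numbers

$$c=\sup_{p\in P}\frac{p(s)}{p(u)},\qquad d=\inf_{p\in P}\frac{p(t)}{p(u)}.$$

Choose evidence with $\ell(s)=\ell(t)>0$ and $\ell(u)=c\,\ell(s)$. Then $u >e> s$. Since $p(e\mid\{s,t\})=p(e\mid s)$ whatever the prior, A4 gives $u >e> \{s,t\}$, that is, $c\,p(u)\ge p(s)+p(t)$ throughout $P$. Thus $p(s)/p(u)\le c-d$ throughout $P$, contradicting the definition of $c$. //

## 7. PARTIAL QUALITATIVE PROBABILITIES

Snow's notion is the qualitative probability of de Finetti (1937) without the demand that all sentences be comparable.

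**Definition.** A reflexive relation on sentences is a *partial qualitative probability* if it has the following properties for all evidence, nil included:

(i) (boundedness) $\Omega >e> S$ and $S >e> \emptyset$;

(ii) (transitivity) $S >e> T$ and $T >e> U$ imply $S >e> U$;

(iii) (quasi-additivity) when $U$ is disjoint from $S$ and $T$, $S\cup U >e> T\cup U$ is equivalent to $S >e> T$.

## 8. THE ENSEMBLE YIELDS A PARTIAL QUALITATIVE PROBABILITY

The proof starts from definition [1] and uses none of Theorems 1–3.

**Theorem 4.** For every finite domain and every $0<\pi<1/2$, the ensemble ordering is a partial qualitative probability.

**Proof.** **Reflexivity and boundedness**: $M_p(S,S)$, $M_p(\Omega,S)$ and $M_p(S,\emptyset)$ have no negative terms.

**Quasi-additivity**: If $U$ is disjoint from $S$ and $T$, then $M_p(S\cup U,T\cup U)=M_p(S,T)$ for every $p$.

**Transitivity**: Let $S >e> T$ and $T >e> U$. Call an atom *disputed* if it lies in some but not all of $S,T,U$. If no disputed atom has positive likelihood, then $M_p(S,U)=0$ for every $p$ and we are done. Otherwise let $x$ be a disputed atom of greatest likelihood, and call an atom $t$ *heavy* if

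$$(1-\pi)\,\ell(t)>\pi\,\ell(x).$$

Since $\pi<1/2$, $x$ itself is heavy.

Suppose a heavy atom $t$ lay in $T\setminus S$. An atom $s$ can contribute positively to $M_p(S,T)$ only if it is disputed, and then $\ell(s)\le\ell(x)$. So in every $K_s$, the prior $p=\pi\delta_s+(1-\pi)\delta_t$ would have

$$M_p(S,T)\le\pi\ell(x)-(1-\pi)\ell(t)<0,$$

contrary to $S >e> T$. For the same reason, no heavy atom lies in $U\setminus T$. Therefore

$$U\subseteq T\subseteq S\quad\text{on the heavy atoms.}$$

It follows that $U\setminus S$ contains no heavy atom, and that $x$, being heavy and disputed, lies in $S\setminus U$. Any $p\in K_x$ puts at least $\pi$ on $x$ and at most $1-\pi$ on $U\setminus S$, so

$$M_p(S,U)\ge\pi\ell(x)-(1-\pi)L(U\setminus S)\ge0.$$

Hence $S >e> U$. //

## 9. A NOTE ON TIES AND THE BOUND ON $\pi$

If both $S >e> T$ and $T >e> S$, adding the two instances of [2] gives

$$(1-2\pi)\,[\,L(S\setminus T)+L(T\setminus S)\,]\le0.$$

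So tied sentences differ only by atoms which the evidence rules out. Once such sentences are identified, the ordering is antisymmetric as well.

The proof of Theorem 4 uses $\pi<1/2$ once, to make $x$ heavy, and the bound cannot be relaxed. Suppose $1/2\le\pi<1$, a range in which the proof of Theorem 1 remains valid, and let three atoms $a,b,c$ have equal positive likelihoods. Then $a >e> \{b,c\}$ and $\{b,c\} >e> \{a,b\}$, but $a >e> \{a,b\}$ fails. Snow gives a six-atom example for $\pi=1/2$. Dubois, Fargier and Prade (1997) observe that three states suffice for the corresponding failure in possibilistic likelihood.

## 10. CONCLUSIONS

Two comparisons in an ensemble can be chained even when different sets support them. The likeliest atom on which the three sentences disagree fixes a threshold, both comparisons become inclusions above that threshold, and the set belonging to that atom supports the conclusion. This proves Snow's theorem for all evidence, including nil evidence and evidence which rules atoms out.

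## References

de Finetti, B. (1937). La prévision: ses lois logiques, ses sources subjectives. *Annales de l'Institut Henri Poincaré* 7, 1–68.

Dershowitz, N. and Z. Manna (1979). Proving termination with multiset orderings. *Communications of the ACM* 22, 465–476.

Dubois, D. and H. Fargier (2004). A unified framework for order-of-magnitude confidence relations. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.4117.

Dubois, D., H. Fargier and H. Prade (1997). Decision-making under ordinal preferences and comparative uncertainty. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.1537.

Huet, G. and D. C. Oppen (1980). Equations and rewrite rules: a survey. In R. V. Book (ed.), *Formal Language Theory: Perspectives and Open Problems*. Academic Press.

Snow, P. (1994a). Ignorance and the expressiveness of single- and set-valued probability models of belief. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.6845.

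Snow, P. (1994b). The emergence of ordered belief from initial ignorance. *Proceedings of the AAAI Conference on Artificial Intelligence* 12.
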